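# Optimal Control of Heterogeneous Multi-Agent Systems with Few Resonances in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal linear quadratic regulator (LQR) of a multi-agent system (MAS) has a dense gain, and standard Riccati solvers need cubic time to find it. Clustering the graph of the objective saves time but gives up optimality. We show that this loss is avoidable for heterogeneous agents with decoupled dynamics and a Laplacian-coupled cost, provided the optimal closed loop has few lightly damped resonances. On any weighted graph, a randomized algorithm builds a stabilizing hierarchical feedback whose cost is within a factor $1+\epsilon$ of the optimum from every initial state. The number of arithmetic operations is the size of the graph times a polynomial in the agent dimensions, a resonance number, and the logarithms of the size, the conditioning and $1/\epsilon$. The resonance number is logarithmic on every graph for well-conditioned agents with matched heterogeneity, for well-damped single-input agents coupled through one output, and for formation control with bounded inertia anisotropy. A restriction of this kind is needed: under the $k$-cycle hypothesis, no algorithm attains high accuracy for all agents in truly subquadratic time.

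## I. Introduction

Jing, Bai, George and Chakrabortty [1] study $N$ heterogeneous linear agents whose dynamics are unknown and whose LQR objective couples them through a graph Laplacian. Their aim is to avoid the large Riccati equation of this problem. They cut the graph into clusters, learn one regulator per cluster, and add a least squares correction for the cut edges. The controller is stabilizing, but its optimality gap cannot be prescribed, and ranges from 0.8% to 41% in their experiments. This leaves open how much computation the optimal controller itself requires.

Linear equations in a graph Laplacian can be solved in nearly linear time on every graph [2]. This paper proves a counterpart for the Riccati equation of [1]. There are three results.

1. A $(1+\epsilon)$-optimal static feedback can be designed and evaluated in
$$
(N+|\mathcal E|)\,\mathrm{poly}\big(n,m,\nu,\log(\Gamma/\epsilon)\big)
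$$
arithmetic operations (Theorem 1). Here $\mathcal E$ is the edge set, $n$ and $m$ are the dimensions of one agent, and $\Gamma$ bounds the size and conditioning. The number $\nu$ measures the resonances of the optimal closed loop and need not be known in advance.
2. For the three classes of agents named in the abstract, $\nu=O(\log\Gamma)$ whatever the graph and its weights (Theorems 2 and 4). These classes include both families of agent models simulated in [1].
3. Under the $k$-cycle hypothesis, the dependence on $\nu$ cannot be made subpolynomial, even if the dependence on the graph is allowed to be almost quadratic (Theorem 3).

Earlier scalable designs need other structure. Identical agents can be decoupled by an eigendecomposition of the graph [3]. Low-rank Riccati solvers [4] need a low-rank state weight. The nearly linear-time solvers of Massei and Saluzzi [5] need quasiseparable or banded coefficients, which a general Laplacian does not provide. Sparse factorizations of the optimal gain are known for special transportation networks [6], [7].

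Another approach restricts each agent to nearby information [8]–[10]. Its size-independent guarantees against centralized control [9], [10] assume subexponential graph growth and uniform stabilizability and detectability. The first assumption excludes expanders, and the second fails for a large formation with one leader. Our bound has no growth condition, and its explicit dependence on conditioning is polylogarithmic.

The method first replaces the infinite horizon by a few implicit midpoint steps, taken in rotating frames tuned to the resonances. It then eliminates agents level by level with the solver of Kyng, Lee, Peng, Sachdeva and Spielman [11]. Products of Cayley transforms are the basis of alternating direction implicit iterations, whose connection with optimal control is developed in [12]. The quadratic identity of the midpoint rule [13] and contour estimates over pseudospectra [14] are classical. The lower bound reads a walk count from a perturbation series, as is done for spectral sums in [15]. The new ingredients are a reduction that keeps the Laplacian structure, a way to choose the steps without knowing the closed loop, and bounds on their number that hold for all graphs.

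Section II states the problem. Section III develops the algorithm. Section IV bounds the resonance number and gives the lower bound. Section V treats formation control, and Section VI concludes. All proofs are in the appendix.

**Notation:** For a graph $\mathcal G=(\mathcal V,\mathcal E)$ we write $|\mathcal G|=|\mathcal V|+|\mathcal E|$. The imaginary unit is $\mathrm i$, and $X^*$ is the conjugate transpose. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The smallest singular value is $\sigma_{\min}$, and $\operatorname{cond}$ is the condition number. The symbol $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients. Operations are counted in exact real arithmetic.

## II. Problem Formulation

As in [1], the agents obey
$$
\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i=1,\dots,N.
$$
In stacked form, $\dot x=\mathcal Ax+\mathcal Bu$ with block-diagonal $\mathcal A$ and $\mathcal B$. The objective is
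$$
J(x(0),u)=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\qquad Q=\bar Q+G\otimes\tilde Q. \tag{1}
$$
Here $\bar Q=\operatorname{diag}\{\bar Q_{ii}\}\succeq0$, $\tilde Q\succeq0$ and $R=\operatorname{diag}\{R_i\}\succ0$. The matrix $G$ is the Laplacian of an undirected graph $\mathcal G$ with arbitrary positive weights.

**Assumption 1:** $(\mathcal A,\mathcal B)$ is controllable and $(Q^{1/2},\mathcal A)$ is observable.

This assumption is in force throughout. Put $S=\mathcal BR^{-1}\mathcal B^\top$, and let $P\succ0$ be the stabilizing solution of
$$
\mathcal A^\top P+P\mathcal A+Q-PSP=0. \tag{2}
$$
The optimal gain is $K=R^{-1}\mathcal B^\top P$, and the optimal closed loop is $\mathcal A_c=\mathcal A-SP$. Let $Y$ solve $\mathcal A_c^\top Y+Y\mathcal A_c=-I$. A gain $K'$ is called *$\epsilon$-optimal* if it is stabilizing and
$$
J(x(0),-K'x)\le(1+\epsilon)\,x(0)^\top Px(0)\quad\text{for all }x(0).
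$$

A number $\Gamma\ge100nN$ is *admissible* if it bounds the norms of $\mathcal A,\mathcal B,Q,R,R^{-1},S,P,P^{-1},\mathcal A_c$ and $4Y$, and if for all $s\in\mathbb C$
$$
\sigma_{\min}\begin{pmatrix}sI-\mathcal A&\mathcal B\end{pmatrix}\ge\Gamma^{-1},\qquad
\sigma_{\min}\begin{pmatrix}sI-\mathcal A\\Q^{1/2}\end{pmatrix}\ge\Gamma^{-1}. \tag{3}
$$
By Assumption 1, every sufficiently large number is admissible. We suppose that one admissible $\Gamma$ is given.

**Remark 1:** A crude value of $\Gamma$ is easy to obtain when $Q\succeq\gamma I$ with $\gamma>0$. Let $P_i$ solve the Riccati equation of agent $i$ alone, with state weight $\bar Q_{ii}+G_{ii}\tilde Q$. Since $G\preceq2\operatorname{diag}\{G_{ii}\}$, we have $P\preceq2\operatorname{diag}\{P_i\}$. Also $Y\preceq P/\gamma$, and (2) gives $\gamma\le2\lambda\|\mathcal A\|+\lambda^2\|S\|$ for each eigenvalue $\lambda$ of $P$. Hence $\Gamma$ can be taken polynomial in $N$, $\|Q\|$, $1/\gamma$ and single-agent quantities.

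To measure resonances, define
$$
\Lambda=\{s:\sigma_{\min}(sI-\mathcal A_c)\le\Gamma^{-6}\},\qquad d(\omega)=\operatorname{dist}(\mathrm i\omega,\Lambda).
$$
The set $\Lambda$ is a pseudospectrum, and it contains the optimal closed-loop poles. The *resonance number* is
$$
\nu=\int_{-2\Gamma}^{2\Gamma}\frac{d\omega}{d(\omega)}. \tag{4}
$$

If $(\mathrm i\omega I-\mathcal A_c)x=f$, then $|x|^2=2\operatorname{Re}x^*Yf$. Thus $\sigma_{\min}(\mathrm i\omega I-\mathcal A_c)\ge2/\Gamma$, and
$$
\Gamma^{-1}\le d(\omega)\le3\Gamma\quad(|\omega|\le2\Gamma),\qquad 1\le\nu\le4\Gamma^2. \tag{5}
$$
Roughly, all well-damped poles together contribute $O(\log\Gamma)$ to $\nu$, however many there are. Each distinct lightly damped frequency contributes at most another $O(\log\Gamma)$. Theorem 2 makes this precise.

## III. Hierarchical Control in Nearly Linear Time

Fix $\epsilon\in(0,1)$ and set
$$
\beta=\epsilon\Gamma^{-41},\qquad S_\beta=S+\beta I.
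$$
The matrix $S_\beta$ is block diagonal and invertible. We make no attempt to optimize the powers of $\Gamma$.

### A. Multilevel Elimination on the Objective Graph

Every large linear system in the design has the form
$$
\mathcal M=G\otimes T+\operatorname{diag}\{H_1,\dots,H_N\}\succ0, \tag{6}
$$
where $T,H_i\in\mathbb C^{r\times r}$ are positive semidefinite. This is the form of $Q$ itself, with larger blocks.

A Hermitian matrix with $r\times r$ blocks is *block diagonally dominant* if $\mathcal M_{ii}\succeq\sum_{j\ne i}\|\mathcal M_{ij}\|I$ for all $i$. We use the following result [11, Theorem 1.2 and Lemma 3.3].

*Let $\mathcal M\succ0$ be block diagonally dominant, with $N$ block rows and $b$ nonzero blocks. In $b\,\mathrm{poly}(r,\log N)$ operations, a randomized algorithm returns a linear operator $Z_0$ that, with probability at least $1/2$, satisfies $c_0\mathcal M^{-1}\preceq Z_0\preceq\mathcal M^{-1}$ for an absolute constant $c_0>0$. Applying $Z_0$ takes $b\,\mathrm{poly}(r,\log N)$ operations and parallel depth $\mathrm{poly}(r,\log N)$.*

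The bounds in [11] are displayed for fixed $r$, and their polynomial dependence on $r$ is stated in Section 1.1 there. The operator eliminates vertices through $O(\log N)$ nested subsets. Matrix (6) need not be block diagonally dominant, but a change of coordinates within each agent makes it so.

**Lemma 1:** Let $\mathcal M$ have the form (6), and let $\|\mathcal M\|,\|\mathcal M^{-1}\|\le1/\eta$ with $0<\eta\le1/2$. With probability at least $1-\eta$, one can build a linear operator $Z$ with $\|Z-\mathcal M^{-1}\|\le\eta$. Building or applying it takes $|\mathcal G|\,\mathrm{poly}(r,\log(N/\eta))$ operations, and applying it has depth $\mathrm{poly}(r,\log(N/\eta))$. ∎

We always use this lemma with $\eta=\beta^5$.

### B. Locating the Resonances

The matrix $\mathcal A_c$ is unknown and dense, so we probe the sparse Hamiltonian
$$
\mathcal H_\beta=\begin{pmatrix}\mathcal A&-S_\beta\\-Q&-\mathcal A^\top\end{pmatrix}.
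$$
Let $F=\mathrm i\omega I-\mathcal A$ and $\mathcal M_\omega=Q+F^*S_\beta^{-1}F$. Block elimination gives
$$
(\mathrm i\omega I-\mathcal H_\beta)^{-1}=
\begin{pmatrix}0&0\\S_\beta^{-1}&0\end{pmatrix}
+\begin{pmatrix}I\\-S_\beta^{-1}F\end{pmatrix}\mathcal M_\omega^{-1}\begin{pmatrix}F^*S_\beta^{-1}&I\end{pmatrix}. \tag{7}
$$
The matrix $\mathcal M_\omega$ is positive definite by observability, and it has the form (6) with $r=n$. Let $E_\omega$ be the operator (7) with $\mathcal M_\omega^{-1}$ replaced by its approximation from Lemma 1. Draw $g$ uniformly from the unit sphere of $\mathbb C^{2nN}$, and compute
$$
h(\omega)=\frac16\ \min_{1\le t\le\lceil23\log_2\Gamma\rceil}\left(\frac{\Gamma^{18}}{|E_\omega^tg|}\right)^{1/t}. \tag{8}
$$

**Lemma 2:** Let $|\omega|\le2\Gamma$. With probability at least $1-\Gamma^{-5}$, we have $d(\omega)/6\le h(\omega)\le\Gamma$ and
$$
\|(sI-\mathcal A_c)^{-1}\|\le\Gamma^{40}\quad\text{whenever }|s-\mathrm i\omega|\le3h(\omega).
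$$
∎

We now scan the frequency axis. Start from $\omega_1=-2\Gamma$. While $\omega_l\le2\Gamma$, set
$$
h_l=h(\omega_l),\qquad\omega_{l+1}=\omega_l+h_l, \tag{9}
$$
using fresh randomness each time. Let $L$ be the number of pairs $(\omega_l,h_l)$ produced, and define
$$
\varphi_l(s)=\frac{h_l+(s-\mathrm i\omega_l)}{h_l-(s-\mathrm i\omega_l)},\qquad\varphi=\prod_{l=1}^L\varphi_l.
$$

**Lemma 3:** If the conclusions of Lemma 2 hold at every point of the scan, then $L\le7\nu+1$, and
$$
\|\varphi(\mathcal A_c)^\rho\|\le\Gamma^{42}e^{-\rho/4}\quad\text{for every integer }\rho\ge1.
$$
∎

### C. Reduction to a Short Horizon

Repeat the list of pairs $(\omega_l,h_l)$ exactly $\rho=\lceil8\ln(1/\beta)\rceil$ times. Index the resulting list by $k=1,\dots,q$, where $q=\rho L$, and put $\tau_k=2/h_k$. For $x^0,\dots,x^q\in\mathbb C^{nN}$, define
$$
y^k=\frac{x^{k-1}+x^k}2,\qquad e^k=\frac{x^k-x^{k-1}}{\tau_k}-(\mathcal A-\mathrm i\omega_kI)y^k,
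$$
$$
\Phi=\sum_{k=1}^q\tau_k\left[(y^k)^*Qy^k+(e^k)^*S_\beta^{-1}e^k\right]+\Gamma|x^q|^2. \tag{10}
$$
Step $k$ is a midpoint step of length $\tau_k$ in a frame rotating at frequency $\omega_k$. The vector $e^k$ plays the role of $\mathcal Bu$. These steps may be far too long to follow the optimal trajectory, yet they reproduce its cost.

Partition the matrix of the Hermitian form $\Phi$ according to $x^0$ and $(x^1,\dots,x^q)$, with blocks $\mathcal M_{00},\mathcal M_{01},\mathcal M_{10},\mathcal M_{11}$. When the unknowns are grouped by agent, $\mathcal M_{11}$ has the form (6) with $r=nq$. Indeed, the term $G\otimes\tilde Q$ produces $G\otimes T$, because all agents use the same steps. Every other term is a sum of nonnegative forms in the variables of single agents.

**Lemma 4:** Under the hypothesis of Lemma 3, the matrix of $\Phi$ has norm at most $\beta^{-2}$, and $\mathcal M_{11}\succeq\beta^5I$. Moreover,
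$$
\|\mathcal M_{00}-\mathcal M_{01}\mathcal M_{11}^{-1}\mathcal M_{10}-P\|\le\Gamma^4\beta.
$$
∎

### D. Hierarchical Design Algorithm

**Algorithm 1: Hierarchical optimal control of a heterogeneous MAS**

**Input:** $G$, $\tilde Q$, the local matrices $(A_i,B_i,\bar Q_{ii},R_i)$, $\Gamma$ and $\epsilon$.

**Output:** A procedure that evaluates $u_h=-K_hx$.

1. Run the frequency scan (8)–(9).
2. Form the blocks of (10). Each agent computes its own $H_i$.
3. Build $Z\approx\mathcal M_{11}^{-1}$ by Lemma 1.
4. Return the following gain in factored form, with the real part taken entrywise:
$$
K_h=R^{-1}\mathcal B^\top P_h,\qquad
P_h=\operatorname{Re}\big(\underbrace{\mathcal M_{00}}_{\text{neighbors}}-\underbrace{\mathcal M_{01}Z\mathcal M_{10}}_{\text{hierarchy}}\big). \tag{11}
$$

**Theorem 1:** Let Assumption 1 hold, let $\Gamma$ be admissible, and let $\epsilon\in(0,1)$. There is a bound $\Pi=\mathrm{poly}(n,m,\nu,\log(\Gamma/\epsilon))$ such that, with probability at least $1-1/\Gamma$:

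(i) Algorithm 1 stops within $|\mathcal G|\,\Pi$ operations.

(ii) For any $x$, evaluating $K_hx$ takes at most $|\mathcal G|\,\Pi$ operations and parallel depth $\Pi$.

(iii) $\|P_h-P\|\le\epsilon$, $\|K_h-K\|\le\epsilon$, and $K_h$ is $\epsilon$-optimal. ∎

**Remark 2:** The gain $K_h$ is generally dense, but it is never formed. The factors $\mathcal M_{00}$, $\mathcal M_{01}$ and $\mathcal M_{10}$ involve only neighbors in $\mathcal G$. The operator $Z$ passes messages up and down nested sets of agents, which act as several levels of the coordinators in [1, Remark 3]. By (ii), one evaluation uses $O(|\mathcal G|\,\Pi)$ scalar messages.

**Remark 3:** Suppose that the dynamics are unknown and exact state and input data are available, as in [1]. Over any time interval, the increment of $x_i$ equals $A_i\int x_i+B_i\int u_i$. Thus $n+m$ intervals with linearly independent integrals determine $(A_i,B_i)$, and all agents can collect them simultaneously. Algorithm 1 is then an indirect data-driven design whose number of data intervals does not depend on $N$. Centralized adaptive dynamic programming [16] needs on the order of $N^2$ intervals.

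## IV. Resonances and the Cost of the Design

### A. Relationship Between Agent Dynamics and Resonances

Definition (4) involves the closed loop of the whole network. To bound it using the agents alone, consider the exponential motions
$$
\mathcal N(s)=\{z=(x,u):(sI-\mathcal A)x=\mathcal Bu\},\qquad\|z\|_J^2=x^*Qx+u^*Ru.
$$
The next lemma excludes $s$ from $\Lambda$ if every motion at $s$ is close to a motion at the mirror point $-\bar s$.

**Lemma 5:** Suppose that for every $z\in\mathcal N(s)$ there is $z'\in\mathcal N(-\bar s)$ with
$$
\|z'-z\|_J\le\tfrac12\|z\|_J. \tag{12}
$$
Then $s\notin\Lambda$. ∎

Condition (12) can be checked edge by edge and agent by agent, so the topology and the weights drop out.

For $0<\zeta\le1$, call a finite subset of $\mathbb C$ *$(\zeta,\mu)$-damped* if all but at most $\mu$ of its distinct elements satisfy $|\operatorname{Re}\lambda|\ge\zeta|\lambda|$. Real points, including the origin and unstable ones, always satisfy this inequality.

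**Theorem 2:** The following bounds hold for every graph and every admissible $\Gamma$.

(i) *Damped closed loop.* If $\mathcal A_c$ has an eigenvector basis of condition number at most $\Gamma$ and a $(\zeta,\mu)$-damped spectrum, then $\nu=O((\mu+1)\zeta^{-1}\log\Gamma)$.

(ii) *Matched heterogeneity.* Let $A_i=A+B\Theta_i$ and $B_i=B\Psi_i$, where $(A,B)$ is controllable and $B$ has full column rank. Suppose that $\Theta_i,\Psi_i^{\pm1},\bar Q_{ii}^{\pm1},R_i^{\pm1}$ and $\tilde Q^{\pm1}$ have norms at most $c$. Then $\nu\le C\log\Gamma$, where $C$ depends only on $A$, $B$ and $c$.

(iii) *Single-input agents.* Let $m=1$ and $\tilde Q\ne0$, and put
$$
X_i(s)=\operatorname{adj}(sI-A_i)B_i,\qquad
w_i(s)=\begin{pmatrix}\bar Q_{ii}^{1/2}X_i(s)\\R_i^{1/2}\det(sI-A_i)\end{pmatrix}.
$$
Suppose that $\tilde Q^{1/2}X_i(s)=v(s)b_i(s)$ for a common real polynomial vector $v$ and real scalar polynomials $b_i$. Let $\mathcal Z$ consist of the roots of $f(-s)^\top f(s)$ for $f\in\{v,b_1,\dots,b_N,w_1,\dots,w_N\}$. If $\mathcal Z$ is $(\zeta,\mu)$-damped, then $\nu=O(n(\mu+1)\zeta^{-1}\log\Gamma)$. ∎

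Part (ii) covers Examples 1 and 2 of [1]. It allows unstable agents and arbitrarily strong coupling.

The factorization in (iii) is automatic if $\tilde Q$ has rank one, or if all agents are in companion form. In the rank-one case, $\mathcal Z$ consists of the agents' zeros, their optimal poles in isolation, and the mirror images of both. No lower bound on $\bar Q_{ii}$ is needed. If there are only $t$ distinct tuples $(A_i,B_i,\bar Q_{ii},R_i)$, then (iii) gives $\nu=O(n^2t\log\Gamma)$ without any damping.

### B. Relationship Between Resonances and Complexity

Many sharp resonances at distinct frequencies let the optimal controller carry out many graph computations at once.

**Theorem 3:** Fix $k\ge3$. From a directed graph $\mathcal D$ one can construct, in $O(|\mathcal D|)$ operations, an instance of (1), a state $x$ and a tolerance $\epsilon$ with the following properties.

(i) $n=m=2$ and $|\mathcal G|=O(|\mathcal D|)$. Both $1/\epsilon$ and an admissible $\Gamma$ are polynomial in $|\mathcal D|$.

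(ii) For any $\epsilon$-optimal gain $K'$, the number of closed walks of length $k$ in $\mathcal D$ can be recovered from $K'x$ in $O(|\mathcal D|)$ operations.

The constants depend only on $k$. ∎

The *$k$-cycle hypothesis* [17] asserts that for every $c>0$ there is a $k$ for which directed $k$-cycles cannot be detected in time $O(|\mathcal D|^{2-c})$. We take it for randomized algorithms, in the same model of computation as the control algorithm.

Color coding [18] reduces this detection problem to counting closed $k$-walks. One colors the vertices randomly modulo $k$ and keeps only the arcs that raise the color by one. Under the hypothesis, therefore, there is no $c>0$ for which an $\epsilon$-optimal gain can be designed and evaluated on all instances in $|\mathcal G|^{2-c}(\Gamma/\epsilon)^{o(1)}$ operations. Since $\nu\le4\Gamma^2$, the factor $\mathrm{poly}(\nu)$ in Theorem 1 cannot then be replaced by $\nu^{o(1)}$.

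## V. Application to Formation Control

Consider the planar maneuver problem of [1, Section V], without disturbances. The position error $p_i\in\mathbb R^2$ satisfies
$$
M_i\ddot p_i+C_i\dot p_i=u_i,\qquad x_i=(p_i,\dot p_i),
$$
with symmetric $M_i\succ0$ and $C_i\succeq0$. The weights are $R=I$ and $Q=(G+\operatorname{diag}\{\ell_i\})\otimes I_4$, where $\ell_i=1$ for leaders and $\ell_i=0$ for followers. The graph is connected and has at least one leader.

In [1, Theorem 6], every cluster must contain a leader. A formation with one leader therefore cannot be decomposed by that method. It also has $\lambda_{\min}(Q)\le1/N$, and it is not uniformly detectable as $N$ grows.

**Theorem 4:** For this problem, $\nu=O(\sqrt\kappa\log\Gamma)$, where $\kappa=\max_i\operatorname{cond}(M_i)$. Suppose in addition that $\kappa$ is polylogarithmic in $N$, and that $\|M_i^{\pm1}\|$, $\|C_i\|$, the edge weights and their reciprocals are polynomially bounded in $N$. Then, with probability at least $1-1/N$, an $\epsilon$-optimal gain can be designed and evaluated in
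$$
|\mathcal G|\,\log^{O(1)}(N/\epsilon)
$$
operations. ∎

The number $\kappa$ measures only the anisotropy of each vehicle. Different vehicles may have masses and friction coefficients that differ by polynomial factors in $N$.

## VI. Conclusion

For heterogeneous agents with a Laplacian-coupled objective, the optimal regulator can be computed to high accuracy in nearly linear time on every graph, provided the resonance number is polylogarithmic. This condition holds for several standard classes of agents. Under the $k$-cycle hypothesis, it cannot simply be dropped.

The results are operation counts in exact arithmetic, with unoptimized polylogarithmic factors, and the algorithm has not been tested numerically. The lower bound uses inverse-polynomial accuracy. It remains open whether a fixed accuracy can be reached in nearly linear time for arbitrary agents.

## VII. Appendix

We use one probability estimate. If $g$ is uniform on the unit sphere of $\mathbb C^D$, then every matrix $X$ with $D$ columns satisfies
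$$
\Pr\big(|Xg|<\gamma\|X\|\big)\le D\gamma^2,\qquad0<\gamma<1. \tag{13}
$$
Indeed, $|Xg|\ge\|X\||v^*g|$ for a top right singular vector $v$, and $\Pr(|v^*g|<\gamma)=1-(1-\gamma^2)^{D-1}$.

*Proof of Lemma 1:* Put $d_i=G_{ii}$, or $d_i=1$ if vertex $i$ is isolated. By Cholesky factorization, choose $U_i$ with $U_i^*\mathcal M_{ii}U_i=d_iI$. For a nonisolated vertex, $\mathcal M_{ii}\succeq d_iT$, so $\|T^{1/2}U_i\|\le1$. Hence $\|U_i^*\mathcal M_{ij}U_j\|\le|G_{ij}|$ for $i\ne j$.

With $U=\operatorname{diag}\{U_i\}$, the matrix $U^*\mathcal MU$ is therefore block diagonally dominant. Apply the result of [11] and undo the change of coordinates. With probability at least $1/2$, this gives $c_0\mathcal M^{-1}\preceq Z_0\preceq\mathcal M^{-1}$.

Let $Z=\sum_{j<t}(I-Z_0\mathcal M)^jZ_0$. On the event above,
$$
\|I-Z\mathcal M\|=\|(I-Z_0\mathcal M)^t\|\le\eta^{-1}(1-c_0)^t.
$$
Put $\gamma=\eta/(2rN)$, and choose $t=O(\log(rN/\eta))$ so that the right side is at most $\gamma\eta^2$. Accept $Z$ if $|(I-Z\mathcal M)g|\le\gamma\eta^2$ for a fresh random unit vector $g$. Otherwise try again, up to $\lceil\log_2(2/\eta)\rceil$ attempts in all.

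All attempts are rejected with probability at most $\eta/2$. By (13), an operator with $\|I-Z\mathcal M\|>\eta^2$ passes a test with probability at most $\eta^2/4$. The total failure probability is thus at most $\eta$. On success, $\|Z-\mathcal M^{-1}\|\le\eta^2\|\mathcal M^{-1}\|\le\eta$. ∎

*Proof of Lemma 2:* Write $d=d(\omega)$, $h=h(\omega)$ and $E=E_\omega$. Let $\mathcal H$ be the Hamiltonian with $S$ in place of $S_\beta$. By (2),
$$
\mathcal H=\begin{pmatrix}I&0\\P&I\end{pmatrix}
\begin{pmatrix}\mathcal A_c&-S\\0&-\mathcal A_c^\top\end{pmatrix}
\begin{pmatrix}I&0\\-P&I\end{pmatrix}. \tag{14}
$$
The disc $|s-\mathrm i\omega|\le d$ is invariant under $s\mapsto-\bar s$. On this disc, both $(sI-\mathcal A_c)^{-1}$ and $(sI+\mathcal A_c^\top)^{-1}$ therefore have norm at most $\Gamma^6$. Hence
$$
\|(sI-\mathcal H)^{-1}\|\le(1+\Gamma)^2(\Gamma^6+\Gamma^{13})\le2\Gamma^{15}.
$$
By a Neumann series, every $\mathcal H'$ with $\|\mathcal H'-\mathcal H\|\le\Gamma^{-40}$ satisfies
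$$
\|(sI-\mathcal H')^{-1}\|\le\Gamma^{16}\quad\text{for }|s-\mathrm i\omega|\le d. \tag{15}
$$

In particular, (15) applies to $\mathcal H_\beta$. Since $\mathcal M_\omega^{-1}$ is a block of (7), its norm is at most $\Gamma^{16}$. Also $\|\mathcal M_\omega\|\le\beta^{-2}$, so Lemma 1 applies. On its success, $E$ differs from (7) by at most $\beta^5(1+3\Gamma/\beta)^2\le\beta^2$. As $\|\mathrm i\omega I-\mathcal H_\beta\|\le5\Gamma$, the operator $E$ is invertible, and
$$
E=(\mathrm i\omega I-\mathcal H')^{-1}\quad\text{with}\quad\|\mathcal H'-\mathcal H\|\le\beta+50\Gamma^2\beta^2\le\Gamma^{-40}.
$$

Consider the Taylor series
$$
((\mathrm i\omega+z)I-\mathcal H')^{-1}=\sum_{t\ge0}(-z)^tE^{t+1}. \tag{16}
$$
Cauchy's estimate, (15) and (5) give $\|E^t\|\le\Gamma^{16}d^{1-t}\le\Gamma^{18}d^{-t}$ for $t\ge1$. Thus $h\ge d/6$.

Let $t_0=\lceil23\log_2\Gamma\rceil\le2\Gamma$. By (13), except with probability $\Gamma^{-6}$, we have $\|E^t\|\le\Gamma^4|E^tg|$ for all $t\le t_0$. For $|z|\le3h$, definition (8) then gives
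$$
\|(zE)^t\|\le2^{-t}\Gamma^{22}\quad(0\le t\le t_0),\qquad\|(zE)^{t_0}\|\le\tfrac12.
$$
Summing (16) in groups of $t_0$ terms shows that it converges, with norm at most $4\Gamma^{38}$. Hence $\|(sI-\mathcal H)^{-1}\|\le5\Gamma^{38}$ for $|s-\mathrm i\omega|\le3h$. By (14),
$$
(sI-\mathcal A_c)^{-1}=\begin{pmatrix}I&0\end{pmatrix}(sI-\mathcal H)^{-1}\begin{pmatrix}I\\P\end{pmatrix},
$$
which has norm at most $\Gamma^{40}$. This disc contains no eigenvalue of $\mathcal A_c$, so $3h\le|\omega|+\Gamma\le3\Gamma$. The failure probability is at most $\beta^5+\Gamma^{-6}\le\Gamma^{-5}$. ∎

*Proof of Lemma 3:* The intervals $I_l=[\omega_l,\omega_{l+1}]$ cover $[-2\Gamma,2\Gamma]$, and all but the last lie inside it. The function $d$ is 1-Lipschitz, and $h_l\ge d(\omega_l)/6$. Therefore $\int_{I_l}d\omega/d(\omega)\ge1/7$, which gives $L\le7\nu+1$. Also $\sum_lh_l\le5\Gamma$.

Let $\mathcal U$ be the half-disc $\{|s|\le2\Gamma,\ \operatorname{Re}s\le0\}$ with the open discs $|s-\mathrm i\omega_l|<3h_l$ removed. The removed discs cover its diameter. By Lemma 2, the spectrum of $\mathcal A_c$ lies in the interior of $\mathcal U$. The boundary consists of circular arcs of total length at most $4\pi\Gamma+6\pi\sum_lh_l\le34\pi\Gamma$. On these arcs the resolvent of $\mathcal A_c$ has norm at most $\Gamma^{40}$.

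Take $s=-\sigma+\mathrm i\omega\in\mathcal U$, so that $0<\sigma\le2\Gamma$. Then
$$
|\varphi_l(s)|^2=1-\frac{4h_l\sigma}{(h_l+\sigma)^2+(\omega-\omega_l)^2}\le1.
$$
If $I_l$ meets $[\omega-\sigma,\omega+\sigma]$, then $|\omega-\omega_l|\le\sigma+h_l$. It follows that $3h_l\le|s-\mathrm i\omega_l|\le2\sigma+h_l$, so $h_l\le\sigma$. For these $l$ we obtain $|\varphi_l(s)|^2\le1-h_l/(2\sigma)$.

These intervals cover $[\omega-\sigma,\omega+\sigma]\cap[-2\Gamma,2\Gamma]$, whose length is at least $\sigma$. Hence $|\varphi(s)|^2\le e^{-1/2}$ on $\mathcal U$. Cauchy's integral formula on $\partial\mathcal U$ yields
$$
\|\varphi(\mathcal A_c)^\rho\|\le17\Gamma^{41}e^{-\rho/4}\le\Gamma^{42}e^{-\rho/4}.
$$
∎

*Proof of Lemma 4:* For every real symmetric $X$,
$$
(x^k)^*Xx^k-(x^{k-1})^*Xx^{k-1}
=\tau_k\left[(y^k)^*(\mathcal A^\top X+X\mathcal A)y^k+2\operatorname{Re}(y^k)^*Xe^k\right]. \tag{17}
$$
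The frequency $\omega_k$ drops out because $(y^k)^*Xy^k$ is real. Define $\mathrm{Ric}(X)=\mathcal A^\top X+X\mathcal A+Q-XS_\beta X$. Summing (17) and completing the square in $e^k$ gives
$$
\Phi\ge(x^0)^*Xx^0+\sum_k\tau_k(y^k)^*\mathrm{Ric}(X)y^k+(x^q)^*(\Gamma I-X)x^q.
$$

Take $X=P-aY$ with $a=\Gamma^3\beta$. Then $X\preceq\Gamma I$ and $\|X\|\le2\Gamma$. By (2),
$$
\mathrm{Ric}(X)=aI-a^2YSY-\beta X^2\succeq\tfrac a2I.
$$
Lemma 2 and (5) give $2/\Gamma\le\tau_k\le12\Gamma$. Consequently,
$$
\Phi\ge(x^0)^*Px^0-\Gamma^4\beta|x^0|^2+\beta\sum_k|y^k|^2. \tag{18}
$$

If $x^0=0$, the recursion $x^k=2y^k-x^{k-1}$ gives $\sum_k|x^k|^2\le4q^2\sum_k|y^k|^2$. Since $q\le29\Gamma^2\rho\le1/\beta$, inequality (18) implies $\mathcal M_{11}\succeq\beta^5I$. Also $|e^k|\le2\Gamma(|x^{k-1}|+|x^k|)$, so the matrix of $\Phi$ has norm at most
$$
48\Gamma(\Gamma+4\Gamma^2/\beta)+\Gamma\le\beta^{-2}.
$$

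For an upper bound on the minimum, choose $x^k=\varphi_k(\mathcal A_c)x^{k-1}$, where $\varphi_k$ is the factor belonging to step $k$. This choice satisfies $x^k-x^{k-1}=\tau_k(\mathcal A_c-\mathrm i\omega_kI)y^k$, so $e^k=-SPy^k$. As $SS_\beta^{-1}S\preceq S$, the $k$th summand of (10) is at most
$$
\tau_k(y^k)^*(Q+PSP)y^k=(x^{k-1})^*Px^{k-1}-(x^k)^*Px^k.
$$
The equality follows from (17) and (2). Moreover, $x^q=\varphi(\mathcal A_c)^\rho x^0$. Lemma 3 now gives
$$
\Phi\le(x^0)^*Px^0+\Gamma^{85}e^{-\rho/2}|x^0|^2\le(x^0)^*Px^0+\beta|x^0|^2.
$$
The Schur complement in the statement is the matrix of $\min_{x^1,\dots,x^q}\Phi$. This upper bound and (18) complete the proof. ∎

*Proof of Theorem 1:* As long as Lemma 2 succeeds, the scan has at most $7\nu+1\le29\Gamma^2$ points. Lemma 4 then permits the use of Lemma 1 for $\mathcal M_{11}$. The total failure probability is at most $29\Gamma^{-3}+\beta^5\le1/\Gamma$.

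The algorithm builds $O(\nu)$ solvers of block size $n$ and applies each $O(\log\Gamma)$ times. It builds one further solver of block size $nq=O(n\nu\log(\Gamma/\epsilon))$. The remaining matrices in (11) are block diagonal or have the block sparsity of $G$. This proves (i) and (ii).

Let $\Delta=P_h-P$. Replacing $\mathcal M_{11}^{-1}$ by $Z$ changes the Schur complement by at most $\beta^{-4}\beta^5=\beta$. Taking the real part does not increase the error, since $P$ is real. Thus
$$
\|\Delta\|\le2\Gamma^4\beta\le\epsilon\Gamma^{-36},\qquad\|K_h-K\|\le\Gamma^2\|\Delta\|\le\epsilon.
$$

The closed loop $\mathcal A_h=\mathcal A_c-S\Delta$ satisfies $\mathcal A_h^\top Y+Y\mathcal A_h\preceq-I/2$. It is therefore stable, and its trajectories satisfy $\int_0^\infty|x|^2dt\le\Gamma|x(0)|^2$. Completing the square in (1) gives
$$
J(x(0),-K_hx)-x(0)^\top Px(0)=\int_0^\infty x^\top\Delta^\top S\Delta x\,dt\le\Gamma^3\|\Delta\|^2\,x(0)^\top Px(0).
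$$
This proves (iii). ∎

*Proof of Lemma 5:* By the second inequality in (3), every pair $z=(x,u)$ in any of the spaces $\mathcal N(\cdot)$ satisfies
$$
|x|\le\Gamma\big(|\mathcal Bu|^2+x^*Qx\big)^{1/2}\le\Gamma^2\|z\|_J. \tag{19}
$$

Now let $|x|=1$, $f=(sI-\mathcal A_c)x$, $u=-Kx$ and $z=(x,u)$. Then $(sI-\mathcal A)x-\mathcal Bu=f$. By the first inequality in (3), there is $\hat z\in\mathcal N(s)$ with $|\hat z-z|\le\Gamma|f|$. Let $z'=(x',u')\in\mathcal N(-\bar s)$ correspond to $\hat z$ under (12).

Equation (2) gives $Pf=(sI+\mathcal A^\top)Px+Qx$. Also $(x')^*(sI+\mathcal A^\top)=-(\mathcal Bu')^*$. Therefore
$$
\langle z',z\rangle_J:=(x')^*Qx+(u')^*Ru=(x')^*Pf.
$$
Using (12) and (19), we obtain
$$
\tfrac12\|\hat z\|_J^2\le|\langle z',\hat z\rangle_J|\le(\Gamma^3+\Gamma^{3/2})|f|\,\|z'\|_J\le3\Gamma^3|f|\,\|\hat z\|_J.
$$
Hence $\|\hat z\|_J\le6\Gamma^3|f|$. Applying (19) to $\hat z$ gives $1=|x|\le(\Gamma+6\Gamma^5)|f|$. Thus $|f|\ge1/(7\Gamma^5)>\Gamma^{-6}$. ∎

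*Proof of Theorem 2:* Let $\Omega\subset\mathbb R$ be finite and nonempty, let $D(\omega)=\operatorname{dist}(\omega,\Omega)$, and let $0<\theta\le1$. If $d\ge\theta D/2$, then (5) gives
$$
\nu\le\sum_{\omega_0\in\Omega}\int_{-2\Gamma}^{2\Gamma}\min\left\{\Gamma,\frac2{\theta|\omega-\omega_0|}\right\}d\omega=O(|\Omega|\,\theta^{-1}\log\Gamma). \tag{20}
$$
The inequality $d\ge\theta D/2$ holds whenever $\Lambda$ avoids the region
$$
\{s=\sigma+\mathrm i\omega:|\sigma|\le\theta D(\omega)\}, \tag{21}
$$
because this region contains the disc of radius $\theta D(\omega)/2$ about $\mathrm i\omega$. By Lemma 5, it then suffices to verify (12) at the points of (21) with $\sigma\ne0$. We write $s'=-\bar s$.

In parts (i) and (iii), let $\Omega$ consist of $0$ and the imaginary parts of the exceptional points. A point with $|\operatorname{Re}\lambda|\ge\zeta|\lambda|$ has distance at least $\zeta|\omega|$ from $\mathrm i\omega$. The whole damped set therefore has distance at least $\zeta D(\omega)$ from $\mathrm i\omega$.

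(i) By the Bauer–Fike theorem, $\Lambda$ lies within $\Gamma^{-5}$ of the spectrum. The spectrum has distance at least $1/\Gamma$ from the imaginary axis. Hence $d\ge\zeta D/2$, and (20) applies.

(ii) Take $\Omega=\{0\}$. Brunovský's normal form turns each agent into the same chains of integrators, with state $\tilde x_i=T_0x_i$ and a new input $\tilde u_i$. The matrix $T_0$ is common to all agents. The map $(x_i,u_i)\mapsto(\tilde x_i,\tilde u_i)$ and its inverse are bounded in terms of $A,B,c$. Up to factors depending only on these quantities, $\|z\|_J^2$ is equivalent to
$$
\sum_{i<j}|G_{ij}|\,|\tilde x_i-\tilde x_j|^2+\sum_i\big(|\tilde x_i|^2+|\tilde u_i|^2\big).
$$

For $z\in\mathcal N(s)$, each chain together with its input has the form $(p,sp,\dots,s^kp)$ with $k\le n$. Obtain $z'$ by keeping every $p$ and replacing $s$ by $s'$. Each coordinate is multiplied by a factor $(s'/s)^t$, with $t\le n$, which is the same for all agents. Since $|s'|=|s|$ and $|s'-s|\le2\theta|s|$, this factor is within $2n\theta$ of $1$. Thus (12) holds for a sufficiently small $\theta$ depending only on $A,B,c$.

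(iii) Let $\delta=\operatorname{dist}(\mathrm i\omega,\mathcal Z)>0$, and let $f$ be one of the listed polynomials. Write
$$
f(-s)^\top f(s)=f_+(-s)f_+(s),
$$
where $f_+$ is a real scalar polynomial of degree at most $n$ with roots in the closed left half-plane. On the imaginary axis, $|f|=|f_+|$. The maximum principle gives $|f(s)|\le|f_+(s)|$ in the right half-plane and $|f(s)|\le|f_+(-s)|$ in the left half-plane.

On the disc $|s-\mathrm i\omega|\le\delta/n$, both bounds are at most $(1+1/n)^n|f(\mathrm i\omega)|\le3|f(\mathrm i\omega)|$. Schwarz's lemma gives, on the same disc,
$$
|f(s)-f(\mathrm i\omega)|\le\frac{4n|s-\mathrm i\omega|}\delta\,|f(\mathrm i\omega)|.
$$
With $\theta=\zeta/(100n)$, it follows that on (21)
$$
|f(s')-f(s)|\le\tfrac1{12}\min\{|f(s)|,|f(s')|\}. \tag{22}
$$

By controllability, every $z\in\mathcal N(s)$ has components $x_i=X_i(s)p_i$ and $u_i=\det(sI-A_i)p_i$ for scalars $p_i$. Put $\pi_i=b_i(s)p_i$. Then
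$$
\|z\|_J^2=|v(s)|^2\,\pi^*G\pi+\sum_i|w_i(s)p_i|^2.
$$
Define $z'\in\mathcal N(s')$ by the scalars $p_i'=\pi_i/b_i(s')$. We obtain
$$
\|z'-z\|_J^2=|v(s')-v(s)|^2\,\pi^*G\pi+\sum_i|w_i(s')p_i'-w_i(s)p_i|^2.
$$
By (22), $|p_i'-p_i|\le|p_i|/12$, and hence $|w_i(s')p_i'-w_i(s)p_i|\le|w_i(s)p_i|/5$. Together with (22) for $v$, this proves (12). The bound follows from (20). ∎

*Proof of Theorem 3:* Let $\mathcal D$ have vertices $1,\dots,V$ and adjacency matrix $W$. We may assume that $V$ exceeds any constant depending on $k$. Create $N=(k+1)V$ agents $(a,t)$, arranged in layers $t=0,\dots,k$. Join $(a,t-1)$ to $(b,t)$ when $W_{ab}=1$, and let $\hat W$ be the resulting symmetric adjacency matrix. Set
$$
\alpha=N^{-2k-6},\quad\delta=\alpha^{2k+4},\quad\epsilon=\delta^{2k+1},\quad Q=(I-\delta\hat W)\otimes I_2,\quad R=I.
$$
This $Q$ has the form (1), with edge weights $\delta$.

Identify $\mathbb R^2$ with $\mathbb C$. Agents in the interior layers obey $\dot x=u$. Agents $(a,0)$ and $(a,k)$ obey
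$$
\dot x=\mathrm ia\sqrt\alpha\,x+\alpha u.
$$
Since $Q\succeq I/2$, claim (i) follows from Remark 1.

Without the term $\delta\hat W$, the Riccati solution $P_0$ and the closed loop $F$ are diagonal. Their entries are $1$ and $-1$ in the interior layers, and $1/\alpha$ and $-\alpha+\mathrm ia\sqrt\alpha$ in the end layers. Write $P=P_0-\Xi$. Equation (2) becomes
$$
\Xi=\mathcal C\circ(\delta\hat W+\Xi S\Xi),\qquad\mathcal C_{jl}=-\frac1{\bar F_{jj}+F_{ll}},
$$
where $\circ$ is the entrywise product. It is solved by $\Xi=\sum_{t\ge1}\delta^t\Xi_t$, where
$$
\Xi_1=\mathcal C\circ\hat W,\qquad\Xi_t=\mathcal C\circ\sum_{r=1}^{t-1}\Xi_rS\,\Xi_{t-r}. \tag{23}
$$

We have $|\mathcal C_{jl}|\le1/\alpha$, $\|S\|\le1$ and $\|\hat W\|_F\le N$. Induction with the Catalan recurrence gives $\|\Xi_t\|_F\le(4N/\alpha^2)^t$. The series thus converges to a Hermitian matrix with $\|\Xi\|\le\alpha/2$. The closed loop $F+S\Xi$ has negative definite Hermitian part, so this is the stabilizing solution.

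By (23), $\Xi_t$ vanishes between layers more than $t$ apart. Between layers $r<u$, an entry of $\Xi_{u-r}$ is the number of layer-increasing paths between its two agents times a factor $\xi_{ru}$, where
$$
\xi_{r,r+1}=c_{r,r+1},\qquad\xi_{ru}=c_{ru}\sum_{r<t<u}\xi_{rt}\xi_{tu}\quad(u-r\ge2).
$$
For paths from $(a,0)$ to $(b,k)$, and interior layers $r,u$, the coefficients are
$$
c_{ru}=\frac12,\quad c_{0u}=\frac1{1+\alpha+\mathrm ia\sqrt\alpha},\quad c_{rk}=\frac1{1+\alpha-\mathrm ib\sqrt\alpha},\quad c_{0k}=\frac1{2\alpha+\mathrm i(a-b)\sqrt\alpha}.
$$
Thus $\xi_{0k}/c_{0k}$ is a fixed nonzero polynomial, with nonnegative coefficients, in the second and third of these numbers. Let $\psi>0$ be its value when both equal $1$. This is a computable constant depending only on $k$. We obtain
$$
2\alpha\,\xi_{0k}=\psi\,\mathbf 1[a=b]+O(N\sqrt\alpha).
$$

Let $\mathbf 1_0$ and $x=\mathbf 1_k$ be the indicator vectors of the end layers. The graph $\mathcal D$ has at most $N^{k+1}$ walks of length $k$, so
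$$
2\alpha\,\mathbf 1_0^\top\Xi_kx=\psi\operatorname{tr}(W^k)+O(1/N).
$$
After division by $\delta^k$, the terms with $t>k$ contribute $O(N\delta(4N/\alpha^2)^{k+1})=O(1/N)$. Since $\mathbf 1_0^\top Kx=-\alpha\mathbf 1_0^\top\Xi x$,
$$
\operatorname{tr}(W^k)=-\frac2{\psi\delta^k}\operatorname{Re}\mathbf 1_0^\top Kx+O(1/N). \tag{24}
$$

Finally, let $K'=K+\Delta$ be $\epsilon$-optimal, with cost matrix $P+X$. Then $0\preceq X\preceq\epsilon P$. As in [1, Theorem 4],
$$
(\mathcal A_c-\mathcal B\Delta)^\top X+X(\mathcal A_c-\mathcal B\Delta)+\Delta^\top\Delta=0.
$$
Here $\|P\|\le2/\alpha$, $\|\mathcal A_c\|\le2$ and $\|\mathcal B\|\le1$. Hence $\|\Delta\|^2\le(4\epsilon/\alpha)(2+\|\Delta\|)$, which implies $\|\Delta\|\le4\sqrt{\epsilon/\alpha}$. Replacing $K$ by $K'$ changes (24) by $O(N\sqrt{\delta/\alpha})=O(1/N)$. Rounding to the nearest integer recovers $\operatorname{tr}(W^k)$. ∎

*Proof of Theorem 4:* We verify (12) on the region (21) with $\Omega=\{0\}$ and $\theta=1/(8\sqrt\kappa)$. A pair in $\mathcal N(s)$ has the form
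$$
x_i=(p_i,sp_i),\qquad u_i=s(sM_i+C_i)p_i.
$$
Keep the vectors $p_i$ and replace $s$ by $s'=-\bar s$. Then $|s'-s|\le2\theta|\omega|\le2\theta|s|$, so $(x'-x)^*Q(x'-x)\le4\theta^2x^*Qx$.

The matrix $M_i^{-1/2}C_iM_i^{-1/2}$ is symmetric. All singular values of $sI+M_i^{-1/2}C_iM_i^{-1/2}$ are therefore at least $|\omega|$. This gives
$$
|\omega|\,|M_ip_i|\le\sqrt\kappa\,|(sM_i+C_i)p_i|.
$$
From the identity
$$
u_i'-u_i=(s'-s)(sM_i+C_i)p_i+s'(s'-s)M_ip_i
$$
we obtain $|u_i'-u_i|\le2\theta(1+\sqrt\kappa)|u_i|\le|u_i|/2$. Thus (12) holds, and (20) gives $\nu=O(\sqrt\kappa\log\Gamma)$.

For the second claim, it remains to show that $\Gamma$ can be taken polynomial in $N$. Cauchy–Schwarz along a path to a leader gives $Q\succeq\min\{1,w_{\min}\}N^{-2}I$, where $w_{\min}$ is the smallest edge weight. The feedback $u_i=C_i\dot p_i-M_i(p_i+2\dot p_i)$ bounds the matrices $P_i$ of Remark 1 polynomially.

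For the first inequality in (3), we solve $(sI-A_i)x_i-B_iu_i=(f_1,f_2)$. Take $x_i=(0,-f_1)$ if $|s|\le1$, and $x_i=(f_1/s,0)$ otherwise. In both cases the second block row determines $u_i$, with norm at most $N^{O(1)}|(f_1,f_2)|$. Remark 1 and Theorem 1 now give the result. ∎

## References

[1] G. Jing, H. Bai, J. George and A. Chakrabortty, "Model-free optimal control of linear multi-agent systems via decomposition and hierarchical approximation," arXiv:2008.06604, 2020.

[2] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[3] G. Jing, H. Bai, J. George and A. Chakrabortty, "Decomposability and parallel computation of multi-agent LQR," arXiv:2010.08615, 2020.

[4] P. Benner, Z. Bujanović, P. Kürschner and J. Saak, "RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations," *Numer. Math.*, vol. 138, 2018.

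[5] S. Massei and L. Saluzzi, "On the data-sparsity of the solution of Riccati equations with applications to feedback control," arXiv:2408.16569, 2024.

[6] J. Adlercreutz and R. Pates, "Cholesky factorisation, and intrinsically sparse linear quadratic regulation," arXiv:2602.03460, 2026.

[7] A. Hansson and J. Löfberg, "Sparse feedback implementation for sender-receiver transportation linear-quadratic control," arXiv:2606.23250, 2026.

[8] S. Fattahi, N. Matni and S. Sojoudi, "Efficient learning of distributed linear-quadratic controllers," arXiv:1909.09895, 2019.

[9] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[11] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," in *Proc. STOC*, 2016. Numbering follows arXiv:1512.01892.

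[12] A. Massoudi, M. R. Opmeer and T. Reis, "Analysis of an iteration method for the algebraic Riccati equation," *SIAM J. Matrix Anal. Appl.*, vol. 37, 2016.

[13] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed. Springer, 2006.

[14] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[15] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff, "Spectrum approximation beyond fast matrix multiplication: algorithms and hardness," in *Proc. ITCS*, 2018.

[16] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, 2012.

[17] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein, "Algorithms and hardness for diameter in dynamic graphs," in *Proc. ICALP*, 2019.

[18] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.
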